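\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\newcommand{\Cu}{C_{\uparrow}}
\newcommand{\Cd}{C_{\downarrow}}
\newcommand{\Ku}{K_{\uparrow}}
\newcommand{\Kd}{K_{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\perf}{\mathrm{perf}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\start}{\mathit{start}}
\newcommand{\ostep}{\mathit{step}}
\newcommand{\ocall}{\mathit{call}}
\newcommand{\oret}{\mathit{ret}}
\newcommand{\otest}{\mathit{test}}
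\renewcommand{\setminus}{\smallsetminus}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{On the cost of alternating fixpoints over well-quasi-orders,
  with applications to lossy channel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the cost of alternating fixpoints over well-quasi-orders}
\institute{}
\maketitle

\begin{abstract}
Guarded fixpoint terms over a well-quasi-order can be evaluated by nested
iteration. When the loops are analysed one at a time, the bound on this
procedure climbs the fast-growing hierarchy with each alternation of least and
greatest fixpoints. We prove that over tuples of numbers or of words, for
arbitrary monotonic operators of bounded growth, the level reached after one
alternation suffices for every alternation depth. Over $\Nat^k$, with operators
computable in elementary time, guarded model checking is thus in $\bF_{2k+1}$.
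For $k\geq2$ it is $\bF_{2k+1}$-complete for a suitable choice of such
operators. For lossy channel systems we show that the level of a single
fixpoint already suffices.
\end{abstract}


\section{Introduction}

\emph{Well-structured transition systems}~\cite{ACJT00,FS01} are verified by
fixpoint computations that terminate because, in a well-quasi-order (WQO), a
growing sequence of upward-closed sets is eventually constant. Baier, Bertrand
and Schnoebelen~\cite{BBS06,BS13} extended this principle to \emph{guarded}
terms. These nest least fixpoints over upward-closed sets with greatest
fixpoints over downward-closed sets, and may use any monotonic operators. Such
nested fixpoints are the main tool for solving stochastic games on lossy
channel systems~\cite{BBS06,BS13b,ACMS14,SNLA24}.

The theorem of~\cite{BBS06} guarantees convergence but gives no rate. For a
single fixpoint, rates come from \emph{length function
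theorems}~\cite{FFSS11,SS11}. They attach an ordinal $\kappa$ to the WQO. If
one round of a loop increases the size of a set by at most a function $h$, then
the whole loop increases it by roughly at most $F_{h,\kappa}$, the $\kappa$th
fast-growing function above $h$.

With nested fixpoints, one round of the outer loop contains a complete inner
loop, which restarts each time from larger data. Applying a length function
theorem to each loop in turn gives $F_{h,\kappa\cdot d}$ for $d$ alternating
blocks of fixpoints. When the term is part of the input, this bound is not
primitive recursive, even over $\Nat^2$.

\paragraph*{\bf Our contribution.}
We show that the level stops growing at $d=2$. We define a notion of
\emph{rank} for WQOs. The rank of $\Nat^k$ is at most $k-1$, and that of
$k$-tuples of words over $p\geq 2$ letters is at most $\omega^{p-1}\cdot k$.
Our main result (Theorem~\ref{th-main}) applies to any WQO of rank at most
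$\kappa$ and any monotonic operators of bounded growth. It bounds all the sets
met in the nested iteration at level $\kappa\oplus\kappa$. The number of
fixpoints only affects how many times, polynomially, one function of that level
is applied. Once the term is put in a simple normal form, the algorithm needs
no change.

For model checking guarded terms, with operators computable in elementary time,
this gives the following upper bounds in the classes of~\cite{Sch16}. Here
$k\geq1$ and $p\geq2$ are fixed, and the term is part of the input.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
 & one kind of fixpoint & any alternation\\ \hline
$\Nat^k$ & $\bF_{k+2}$ & $\bF_{2k+1}$\\
$k$-tuples of words, $p$ letters & $\bF_{\omega^{p-1}\cdot k+1}$
  & $\bF_{\omega^{p-1}\cdot 2k+1}$\\
$k$ lossy channels, $p$ messages & $\bF_{\omega^{p-1}\cdot k+1}$
  & $\bF_{\omega^{p-1}\cdot k+1}$
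\end{tabular}
\end{center}
Likewise, over $\Nat^k$ with primitive recursive operators, guarded model
checking is primitive recursive.

The doubling cannot be avoided in general. For every $k\geq2$ we build
operators over $\Nat^k$ for which one alternation is already
$\bF_{2k+1}$-hard (Theorem~\ref{th-lower}). These operators are made for the
purpose, and we prove no matching lower bounds over words. The last row
(Theorem~\ref{th-lcs}) shows that the operators of lossy channel systems do
avoid the doubling.

The idea of the proof is to look for small sets \emph{between} two exact
solutions, in place of computing solutions exactly. An inner loop then only
has to work on the part of the WQO that the enclosing loop is about to discard.
Hence a piece of work can be charged to a pair of parts of the WQO, one for
each kind of fixpoint, and a pair is charged only a bounded number of times.

\paragraph*{\bf Related work.}
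The length function theorems of~\cite{FFSS11,SS11} bound one bad sequence, and
hence one loop. We know of no earlier bound for alternating guarded fixpoints
that is better than their repeated application. Our cells are adapted from the
decomposition of residuals in~\cite{SS11}. Following the pieces of a
downward-closed set as it shrinks is also the idea behind the ideal view of
Lazi\'c and Schmitz~\cite{LS21}.

Over finite lattices, much work has gone into reducing the \emph{number} of
iterations of nested fixpoints, notably by reusing values through
monotonicity~\cite{EL86,LBCJM94,HS21}. Those bounds depend on the height of the
lattice, which is infinite here. Our problem is to bound the \emph{size} of the
sets that occur.


\section{Guarded terms and guarded systems}
\label{sec-terms}

Let $(W,\sqsubseteq)$ be a WQO in which every point $x$ has a size
$|x|\in\Nat$, with finitely many points of each size. For $V\subseteq W$ we
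write $\overline V$ for the complement, $\Cu(V)$ or $\up V$ for the upward
closure, and $\Ku(V)$ for the largest upward-closed subset. The operators $\Cd$
and $\Kd$ are symmetric.

An upward-closed set is \emph{$s$-small} if it is the upward closure of a set
of points of size at most $s$. A downward-closed set is $s$-small if its
complement is. By the \emph{basis} of a closed set we mean the finite set of
minimal points of the set, if it is upward-closed, or of its complement, if it
is downward-closed.

\paragraph*{\bf Terms.}
As in~\cite{BBS06}, terms are built from variables, binders $\mu X$ and
$\nu X$, and monotonic operators on $2^W$ of any arity. The operators include
the \emph{upward guards} $\Cu,\Ku$ and the \emph{downward guards} $\Cd,\Kd$. A
term is \emph{guarded} if an upward guard lies between every binder $\mu X$ and
each occurrence of $X$, and a downward guard lies between every binder $\nu X$
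and each occurrence of $X$. The set denoted by a closed term $\phi$ is
$\sem\phi$.

\paragraph*{\bf Systems.}
A \emph{guarded system} is a list of equations
\[
  X_j=_{\eta_j} f_j(X_1,\ldots,X_n),\qquad
  \eta_j\in\{\mu,\nu\},\quad j=1,\ldots,n,
\]
where $X_1$ is innermost. A \emph{valuation} is a tuple $z=(z_1,\ldots,z_n)$ in
which $z_j$ is upward-closed if $\eta_j=\mu$ and downward-closed if
$\eta_j=\nu$. Valuations are ordered by componentwise inclusion. We require
$(f_1,\ldots,f_n)$ to be a monotonic map from valuations to valuations.

The \emph{nested iteration} is the following recursive procedure. Let
$\Sol_0(z)=z$. To compute $\Sol_i(z)$, start from $y^0=\emptyset$ if
$\eta_i=\mu$ and from $y^0=W$ if $\eta_i=\nu$, and let
\begin{equation}
\label{eq-iter}
  z^c=\Sol_{i-1}\bigl(z[i:=y^c]\bigr),\qquad y^{c+1}=f_i(z^c).
\end{equation}
The sequence $(z^c)_c$ is increasing if $\eta_i=\mu$ and decreasing if
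$\eta_i=\nu$. Since $W$ is a WQO it is eventually constant, and $\Sol_i(z)$ is
its final value. By induction, $\Sol_i$ is monotonic, depends only on the
components of index greater than $i$, and leaves these unchanged. The constant
value of $\Sol_n$ is the \emph{solution} of the system.

We call $z$ an \emph{$i$-solution} if $\Sol_i(z)=z$. Every value of $\Sol_i$ is
an $i$-solution. For $i\geq1$, an $i$-solution $z$ is an $(i-1)$-solution with
$f_i(z)=z_i$.

\begin{lemma}[Normal form]
\label{lem-nf}
From a closed guarded term $\phi$ with $\ell$ nodes one can compute, in
elementary time, a guarded system with $O(\ell^3)$ equations and a term
$\phi_0$, such that $\sem\phi$ is the value of $\phi_0$ on the solution of the
system. The right-hand sides and $\phi_0$ are fixpoint-free terms of depth
$O(\ell^2)$ over the operators of $\phi$.
\end{lemma}
\begin{proof}
We use the game semantics of fixpoints of monotonic
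operators~\cite{BKMP19}. Give each variable a positive priority, odd for $\mu$
and even for $\nu$, with larger priorities for outer binders. A position is a
point $x$ together with a node of $\phi$. At a node
$o(\phi_1,\ldots,\phi_a)$, the verifier picks sets with
$x\in o(V_1,\ldots,V_a)$, and the refuter moves to some $(x',\phi_e)$ with
$x'\in V_e$. From a binder the play moves to its body, and from an occurrence
of a variable to its binder. A player who cannot move loses. The verifier wins
an infinite play if the highest priority seen infinitely often at occurrences
is even. Then $x\in\sem\phi$ iff the verifier wins from $(x,\phi)$. The same
holds for systems with terms as right-hand sides, where a variable leads to its
right-hand side and priorities follow the order of the equations.

Equip the graph of moves between nodes with two registers, an odd one and an
even one, both initially $0$. At an occurrence of a variable, the register of
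the same parity is raised to the priority of that variable, if it was smaller.
Call a state of the resulting graph a \emph{cut} if its node is an upward guard
and the odd register is positive, or if its node is a downward guard and the
even register is positive. The priority of the cut is the value of that
register, which is reset to $0$ on leaving the cut.

Consider two visits to the same occurrence of a variable. After the first, the
play is at the binder, and it cannot return to the occurrence without passing
through its guard. The first guard of that kind met in between is a cut. Thus a
path without cuts visits each occurrence at most once, and has length
$O(\ell^2)$.

Introduce one variable for each cut, of type $\mu$ for an upward guard and
$\nu$ for a downward guard, and order these variables by priority. The
right-hand side of a cut is the unfolding of the graph from it to the next
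cuts. It starts with a guard of the proper kind, so the system is guarded. Let
$\phi_0$ be the unfolding from the root to the first cuts.

The plays of the two games correspond. In an infinite play, if no odd priority
is seen infinitely often at occurrences, there are finitely many upward cuts.
Otherwise there are infinitely many, and the highest odd priority seen
infinitely often is the same at cuts as at occurrences. The same holds for even
priorities, so the winner is preserved.
\qed
\end{proof}


\section{Measuring well-quasi-orders}
\label{sec-rank}

All ordinals are below $\varepsilon_0$, and $\oplus$ is the natural sum. The
\emph{norm} of $\alpha=\omega^{\alpha_1}+\cdots+\omega^{\alpha_a}$, with
$\alpha_1\geq\cdots\geq\alpha_a$, is $\|\alpha\|=\sum_j(1+\|\alpha_j\|)$. It is
additive for $\oplus$, and it bounds all the coefficients in the Cantor normal
form of $\alpha$, including those in exponents. There are finitely many
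ordinals of each norm.

\begin{definition}[Rank]
$W$ has \emph{rank at most $\kappa$} if there is a collection of \emph{cells}
as follows. Each cell $C$ is a subset of $W$ labelled with an ordinal $\rk(C)$
and with a size $|C|\geq\|\rk(C)\|$, and:
\begin{description}
\item[\rm(R1)] $W$ is a finite union of cells of rank at most $\kappa$, called
  the \emph{initial} cells.
\item[\rm(R2)] If a cell $C$ meets $\up b$ and $|C|,|b|\leq s$, then the points
  of $C\setminus\up b$ of size greater than $s^2$ are covered by at most $s^2$
  cells, each of size at most $s^2$ and of rank less than $\rk(C)$.
\end{description}
\end{definition}

Our examples are the sets $Q\times(\Sigma^*)^k$, with $Q$ finite and ordered by
equality, and words ordered by the subword relation. The size of a point is its
total number of letters. When $Q$ and $\Sigma$ are singletons, this is
$\Nat^k$.

\begin{lemma}
\label{lem-rank}
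Let $|\Sigma|=p$ and $k\geq1$. Then $Q\times(\Sigma^*)^k$ has rank at most
$k-1$ if $p=1$, and at most $\omega^{p-1}\cdot k$ if $p\geq2$. There are $|Q|$
initial cells, of size $pk$.
\end{lemma}
\begin{proof}
Consider expressions $\{q\}\times E_1\times\cdots\times E_k$ in which each
$E_j$ is a product of letters and of stars $A^*$, with
$\emptyset\neq A\subseteq\Sigma$. The size of an expression counts $1$ for each
letter and $|A|$ for each star $A^*$. Its \emph{dimension} is the natural sum
of the ordinals $\omega^{|A|-1}$ over its stars. An expression without stars
denotes one point, of the same size. The other expressions are the cells. The
rank of a cell is its dimension minus one if the dimension is finite, and its
dimension otherwise. The cells $\{q\}\times(\Sigma^*)^k$ give (R1).

Suppose $C$ meets $\up b$. Then $b$ factors along the expression $C$: each
letter receives itself or the empty word, and each star $A^*$ receives a word
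in $A^*$. Take a point of $C\setminus\up b$, factored along $C$. At some star
$A^*$, its factor does not contain the corresponding factor $c_1\cdots c_l$ of
$b$ as a subword. By greedy matching, that factor lies in
\[
  (A\setminus c_1)^*\,c_1\cdots(A\setminus c_e)^*\,c_e\,(A\setminus c_{e+1})^*
\]
for some $e<l$, where factors $\emptyset^*$ are omitted. Substituting such a
product for a star yields at most $|b|$ expressions in all. Each has smaller
dimension than $C$, and size at most $|C|+(|b|-1)|A|\leq s^2$. Those that are
not cells are points of size at most $s^2$. This proves (R2).
\qed
\end{proof}

\paragraph*{\bf Fast-growing functions.}
For a strictly increasing $h:\Nat\to\Nat$ with $h(x)>x$, let
\[
  F_{h,0}=h,\qquad F_{h,\alpha+1}(x)=F_{h,\alpha}^{x+1}(x),\qquad
  F_{h,\alpha}(x)=F_{h,\alpha(x)}(x)\ \text{ for limit }\alpha,
\]
with the standard fundamental sequences of~\cite{Sch16}. We write $F_\alpha$
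when $h$ is the successor function. Thus $F_2(x)=2^{x+1}(x+1)-1$, and
$F_{F_a,b}=F_{a+b}$ for finite $a$ and $b$. We need the length function theorem
for ordinals.

\begin{fact}[\cite{BCW94,Sch14}]
\label{fact-ord}
Let $\omega^\lambda\cdot m>\alpha_1>\cdots>\alpha_l$. Suppose that the
coefficients of $\omega^\lambda\cdot m$ are at most $x$, and those of
$\alpha_t$ are at most $h^{t-1}(x)$. Then $h^l(x)\leq F_{h,\lambda}^m(x)$.
\end{fact}

\paragraph*{\bf A token game.}
From now on, $g$ and $h$ are strictly increasing functions with $g(x)\geq2^x$
and $h(x)>x$ for all $x$, and $h(x)\geq2g(x)$ for $x\geq1$. The main example is
$g(x)=2^x$ and $h=F_2$.

Our bookkeeping uses a one-player game. A position $(M,s)$ consists of a finite
multiset $M$ of ordinals, called tokens, and a counter $s\in\Nat$. A move
removes one token $\alpha$, adds at most $g(s)$ tokens smaller than $\alpha$
and of norm at most $g(s)$, and sets the counter to $g(s)$. A move that adds
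nothing \emph{discards} its token. All plays are finite and the game is
finitely branching, so there is a largest counter value $B(M,s)$ reachable from
$(M,s)$. We write $M+M'$ for the union of multisets and $aM$ for $a$ copies of
$M$. The following properties are immediate.
\begin{description}
\item[\rm(B1)] $B(M,s)$ does not decrease if $s$ is increased, a token is
  added, or a token is increased.
\item[\rm(B2)] The position $(M',B(M,s))$ is reachable from $(M+M',s)$.
\item[\rm(B3)] If $(M',s')$ is reachable from $(M,s)$, then
  $B(M',s')\leq B(M,s)$.
\end{description}

\begin{lemma}
\label{lem-token}
If $s\geq\max(1,m,\|\lambda\|)$, then
$B(m\{\lambda\},s)\leq F^m_{h,\lambda}(h(2s))$.
\end{lemma}
\begin{proof}
Let $(M_t,s_t)$, $t=0,\ldots,l$, be a play from $(m\{\lambda\},s)$. The
ordinals $\alpha_t=\bigoplus_{\beta\in M_t}\omega^\beta$ decrease strictly from
$\omega^\lambda\cdot m$. The counter at least doubles at each move, so $M_t$
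has at most $s_0+\cdots+s_t\leq2s_t$ tokens, all of norm at most $s_t$. Hence
the coefficients of $\alpha_t$ are at most $2s_t\leq h^t(2s)$. Apply
Fact~\ref{fact-ord} with $x=h(2s)$, and note that $s_l\leq h^l(x)$.
\qed
\end{proof}


\section{A bound for nested fixpoints}
\label{sec-main}

Consider a guarded system with $n\geq1$ equations and a set
$J\subseteq\{1,\ldots,n\}$. The system is \emph{$(r,s_0)$-bounded on $J$} if,
for all $s\geq s_0$ and all valuations $z$,
\[
  z_j\text{ is $s$-small for all }j\in J
  \quad\Longrightarrow\quad
  f_j(z)\text{ is $g^r(s)$-small for all }j\in J.
\]
The main case is $J=\{1,\ldots,n\}$. Other choices are used only in
section~\ref{sec-lcs}.

\begin{theorem}[Size of approximants]
\label{th-main}
Let $W$ have rank at most $\kappa$, with $q\geq1$ initial cells, and let a
guarded system with $n$ equations be $(r,s_0)$-bounded on $J$. Put
\[
  m=n^2(r+2)(qn+1)^2,\qquad
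  \lambda=\begin{cases}
    \kappa&\text{if all $\eta_j$ with $j\in J$ are equal,}\\
    \kappa\oplus\kappa&\text{otherwise.}
  \end{cases}
\]
Assume that $s_0$ is at least $m$, $\|\lambda\|$ and the size of each initial
cell. Then, in every valuation $z^c$ computed during the nested iteration, the
components with index in $J$ are $F^m_{h,\lambda}(h(2s_0))$-small.
\end{theorem}

The rest of this section proves the theorem. We write $\rho=r+2$, and note that
$s_0\geq\max(4,n\rho)$. In particular $g(s)\geq s^2$ for all $s\geq s_0$.

\paragraph*{\bf Gaps.}
For valuations $u\leq v$, the \emph{gap} at index $j$ and scale $s$ is
\[
  G_j^s(u,v)=\begin{cases}
    u_j\setminus\up\{b\in v_j : |b|\leq s\}&\text{if }\eta_j=\mu,\\[.3em]
    \overline{v_j}\setminus\up\{b\in\overline{u_j} : |b|\leq s\}
      &\text{if }\eta_j=\nu.
  \end{cases}
\]
The two cases are exchanged by complementing all sets and swapping $u$ with
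$v$. Directly from the definition:
\begin{description}
\item[\rm(G1)] The gap can only shrink when $s$ grows, $u$ shrinks or $v$
  grows.
\item[\rm(G2)] It contains no point of size at most $s$.
\item[\rm(G3)] It is empty iff an $s$-small set, closed in the direction given
  by $\eta_j$, lies between $u_j$ and $v_j$.
\end{description}
If the gap is empty we say that $(u,v)$ is \emph{$s$-close at $j$}. The pair is
\emph{$s$-close} if it is $s$-close at every $j\in J$. In that case there is a
valuation $z$ with $u\leq z\leq v$ whose components in $J$ are $s$-small.
Applying $f_j$ to $z$ gives:
\begin{description}
\item[\rm(G4)] If $(u,v)$ is $s$-close, $s\geq s_0$ and $j\in J$, then a
  $g^r(s)$-small set lies between $f_j(u)$ and $f_j(v)$.
\end{description}

\paragraph*{\bf Covers.}
An \emph{$i$-cover} $\cK$ assigns a finite list $\cK_j$ of cells to each
$j\in J$ with $j\leq i$. A pair $(u,v)$ is \emph{$s$-covered} by $\cK$ if
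\begin{itemize}
\item all cells of $\cK$ have size at most $s$,
\item $G_j^s(u,v)\subseteq\bigcup\cK_j$ for all $j\in J$ with $j\leq i$, and
\item $(u,v)$ is $s$-close at all $j\in J$ with $j>i$.
\end{itemize}
Let $N(\cK)$ be the multiset of the ranks of the cells listed at $\nu$-indices,
together with one extra $0$. Define $P(\cK)$ in the same way for $\mu$-indices.
Let $M(\cK)$ contain one token $\alpha\oplus\beta$ for each pair of entries
$\alpha$ of $N(\cK)$ and $\beta$ of $P(\cK)$. Finally, put
\[
  B_i(\cK,s)=B\bigl(i\rho\,M(\cK),\,s\bigr).
\]

\paragraph*{\bf Orbits.}
An \emph{$i$-orbit} is an infinite sequence $(z^c)_c$ of $(i-1)$-solutions with
$z^{c+1}_i=f_i(z^c)$ for all $c$, which is increasing if $\eta_i=\mu$ and
decreasing if $\eta_i=\nu$ (not necessarily strictly). The
sequence~\eqref{eq-iter} is an $i$-orbit. So is the constant sequence at an
$i$-solution, and so is every tail of an $i$-orbit.

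\begin{lemma}[Interpolation]
\label{lem-interp}
Let $0\leq i\leq n$, let $s\geq s_0$ and let $\cK$ be an $i$-cover.
\begin{enumerate}
\item[\rm(a)] If $u\leq v$ are $i$-solutions and $(u,v)$ is $s$-covered by
  $\cK$, then $(u,v)$ is $B_i(\cK,s)$-close.
\item[\rm(b)] Let $i\in J$, and let $(u^c)_c$, $(v^c)_c$ be $i$-orbits with
  $u^c\leq v^c$ for all $c$. Suppose that every $(u^c,v^c)$ is $s$-covered by
  $\cK$ and that $(u^0,v^0)$ is $s$-close at $i$. Then every $(u^c,v^c)$ is
  $B_i(\cK,s)$-close.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $i$. For $i=0$, (a) holds by the definition of being
covered. If $i\geq1$ and $i\notin J$, then $\cK$ is an $(i-1)$-cover and $u,v$
are $(i-1)$-solutions, so (a) follows from the induction hypothesis and (B1).

Let $i\in J$. By duality we may assume $\eta_i=\nu$. Then (b) implies (a).
Indeed, take $u^c=u$, and let $(v^c)_c$ be the sequence~\eqref{eq-iter} that
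computes $\Sol_i(v)=v$. Since $v^c\geq v$, all pairs are $s$-covered by (G1).
The first pair is $s$-close at $i$ because $v^0_i=W$. Finally $v^c=v$ for large
$c$.

It remains to prove (b). We do so for all $s\geq s_0$ at once, by a second
induction, on $N(\cK)$ in the multiset ordering.

Call $c$ \emph{good} if $(u^c,v^c)$ is $s$-close at $i$. For a good $c$, this
pair is $s$-covered by the $(i-1)$-cover obtained by dropping $\cK_i$. By (a)
for $i-1$ and (B1), it is $B_i(\cK,s)$-close. So we are done if every index is
good. Otherwise, fix $c$ such that $0,\ldots,c$ are good and $c+1$ is not. It
remains to treat the pairs $(u^e,v^e)$ with $e>c$.

\smallskip\noindent\emph{Step 1: one round with fewer cells.}
Some cell $C_0$ of $\cK_i$ meets the nonempty gap $G_i^s(u^{c+1},v^{c+1})$, so
$C_0\not\subseteq v_i^{c+1}$. \emph{Mark} $C_0$. For each $\nu$-index $j<i$ in
$J$, also mark the cells of $\cK_j$ that are not contained in $v_j^c$. The
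unmarked cells of such a list are disjoint from $G_j^s(u^c,v^c)$.

Let $\cK'$ be the $(i-1)$-cover that keeps only the marked cells at
$\nu$-indices, and all cells at $\mu$-indices. Then $(u^c,v^c)$ is $s$-covered
by $\cK'$. Put
\[
  s_1=B_{i-1}(\cK',s),\qquad s_2=g^r(s_1),\qquad s_3=g(s_2).
\]
By (a) for $i-1$, the pair $(u^c,v^c)$ is $s_1$-close. By (G4), the pair
$(u^{c+1},v^{c+1})$ is $s_2$-close at $i$.

\smallskip\noindent\emph{Step 2: every marked cell breaks up.}
Let $C$ be a marked cell of $\cK_j$. We claim that there is a point $b$ with
\begin{equation}
\label{eq-break}
  |b|\leq s_2,\qquad C\cap\up b\neq\emptyset,\qquad
  b\notin u_j^e\ \text{ for all }e>c.
\end{equation}
If $j<i$, pick $x\in C\setminus v_j^c$. Since $G_j^{s_1}(u^c,v^c)$ is empty,
there is $b\sqsubseteq x$ with $|b|\leq s_1$ and $b\notin u_j^c$. If $j=i$,
argue in the same way with $c+1$ and $s_2$. In both cases \eqref{eq-break}
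follows, because the orbit $(u^e)_e$ is decreasing.

By~\eqref{eq-break}, the set $\up b$ is disjoint from $G_j^{s'}(u^e,v^e)$
whenever $e>c$ and $s'\geq s_2$. Replace $C$ by the cells that (R2) provides
for $C\setminus\up b$. There are at most $s_3$ of them, each of size at most
$s_3$ and of smaller rank. The points of $C\setminus\up b$ that they miss have
size at most $s_3$, so by (G2) they lie in no gap of scale at least $s_3$.

Doing this for every marked cell gives an $i$-cover $\cK''$ with $N(\cK'')$
smaller than $N(\cK)$. For every $s'\geq s_3$, the tails of the two orbits from
$c+1$ on satisfy the hypotheses of (b) for $\cK''$ and $s'$. By the second
induction, the pairs $(u^e,v^e)$ with $e>c$ are $B_i(\cK'',s')$-close.

\smallskip\noindent\emph{Step 3: the marked cells pay for Step 1.}
By (B3) and (G1), it now suffices to find a play from $(i\rho M(\cK),s)$ to
some $(i\rho M(\cK''),s')$ with $s'\geq s_3$.

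Let $M_0$ be the part of $M(\cK)$ formed by the tokens $\rk(C)\oplus\beta$ with
$C$ marked and $\beta$ in $P(\cK)$. It is nonempty. The multiset $M(\cK')$ is
obtained from $M_0$ by putting the extra $0$ in place of $\rk(C_0)$. Hence
$s_1\leq B((i-1)\rho M_0,s)$ by (B1). We have $i\rho=(i-1)\rho+(r+1)+1$ copies
of $M_0$, and use them as follows.
\begin{enumerate}
\item Use up $(i-1)\rho$ copies as in (B2). The counter is then at least $s_1$.
\item Discard $r+1$ copies. The counter is then at least $s_3$.
\item In the last copy, replace each token $\rk(C)\oplus\beta$ by $i\rho$
  copies of $\rk(C')\oplus\beta$ for each cell $C'$ that replaces $C$.
\end{enumerate}
The moves in the third phase are legal. Each adds at most
$n\rho s_3\leq s_3^2\leq g(s_3)$ smaller tokens, of norm at most
$s_3+s\leq g(s_3)$. The resulting multiset is $i\rho M(\cK'')$, as required.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th-main}]
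Let $\Phi(s)=B(n\rho(qn+1)^2\{\lambda\},s)$. Consider a call $\Sol_i(z)$ in
which the components $z_j$ with $j\in J$ and $j>i$ are $s$-small, for some
$s\geq s_0$. We claim that each valuation $z^c$ in~\eqref{eq-iter} has
$\Phi(s)$-small components in $J$, that is, $(z^c,z^c)$ is $\Phi(s)$-close.

Let $\cK$ list all the initial cells at every $j\in J$ with $j\leq i$. Each
pair $(z^c,z^c)$ is $s$-covered by $\cK$. The multiset $M(\cK)$ has at most
$(qn+1)^2$ tokens, all at most $\lambda$, so $B_i(\cK,s)\leq\Phi(s)$. If
$i\in J$, apply Lemma~\ref{lem-interp}(b) with $u^c=v^c=z^c$, noting that $y^0$
is $0$-small. If $i\notin J$, apply Lemma~\ref{lem-interp}(a) for $i-1$ to each
$z^c$. This proves the claim.

Consequently, the recursive calls $\Sol_{i-1}(z[i:=y^c])$ satisfy the same
assumption with $\Phi(s)$ in place of $s$. The call to $\Sol_n$ satisfies it
vacuously with $s_0$, and the recursion has depth $n$. So all the components in
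question are $\Phi^n(s_0)$-small. By (B2) and (B3) we have
$\Phi^n(s_0)\leq B(m\{\lambda\},s_0)$, and Lemma~\ref{lem-token} concludes the
proof.
\qed
\end{proof}

\begin{remark}
\label{rem-rounds}
Let $S$ be the bound in the theorem. The number of rounds of any loop with
index in $J$ is at most one more than the number of points of size at most $S$,
since two distinct $S$-small sets differ on such a point.
\qed
\end{remark}


\section{The complexity of guarded model checking}
\label{sec-mc}

Fix $W=(\Sigma^*)^k$ with $|\Sigma|=p$. A \emph{region algebra}~\cite{BBS06}
consists of finitely described subsets of $W$, called regions, and of a family
of monotonic operators that preserve regions, including the four guards. The
family may be infinite, and each operator has a finite name. We assume that
all upward-closed and all downward-closed sets are regions.

The algebra \emph{has cost $g$} if the following tasks can be done in time
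bounded by a fixed iterate of $g$ in the length of their input:
\begin{itemize}
\item applying a named operator to regions;
\item testing whether a point belongs to a region;
\item converting between the description of a closed set and its basis.
\end{itemize}
It is \emph{elementary} if it has cost $2^x$. The algebra of regular languages
in~\cite{BBS06}, with concatenation, star, shuffle, residuals, homomorphisms
and their duals, is elementary. \emph{Model checking} asks, for a point $x$ and
a closed guarded term $\phi$, whether $x\in\sem\phi$.

For $\alpha\geq3$, the class $\bF_\alpha$ of~\cite{Sch16} consists of the
problems decidable in time $F_\alpha(e(\cdot))$ for some function $e$ from a
lower level of the hierarchy. In particular, $e$ may be any elementary
function. We use two of its properties from~\cite{Sch16}. First, a running time
$F_{F_2,\alpha}(e(\cdot))$ with $e$ elementary puts a problem in
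$\bF_{2+\alpha}$. Second, it is $\bF_\alpha$-complete to decide whether a
Turing machine of size $n$ halts within $F_\alpha(n)$ steps.

\subsection{Upper bounds}

\begin{theorem}[Upper bounds]
\label{th-upper}
\begin{enumerate}
\item For an elementary algebra over $\Nat^k$, model checking is in
  $\bF_{2k+1}$. For terms with only one kind of binder it is in $\bF_{k+2}$.
\item For an elementary algebra over $(\Sigma^*)^k$ with $|\Sigma|=p\geq2$,
  these bounds are $\bF_{\omega^{p-1}\cdot2k+1}$ and
  $\bF_{\omega^{p-1}\cdot k+1}$ respectively.
\item For an algebra over $\Nat^k$ of primitive recursive cost, model checking
  is primitive recursive.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the algebra have cost $g$, and let $\phi$ have $\ell$ nodes. Apply
Lemma~\ref{lem-nf}. The right-hand sides have depth $O(\ell^2)$. So the system
is $(r,s_0)$-bounded on the set of all indices, for some $r=O(\ell^2)$ and any
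$s_0$ exceeding the input length. If $\phi$ has only one kind of binder, the
system has only one kind of equation.

Take $\kappa$ from Lemma~\ref{lem-rank}, and let $s_0$ be a large enough
polynomial in the input length. By Theorem~\ref{th-main}, all sets in the
nested iteration are $S$-small, where $S=F_{h,\lambda}^m(h(2s_0))$ and
$m\leq s_0$. We store them by their bases. By Remark~\ref{rem-rounds}, the
number of evaluations of right-hand sides is elementary in $S$. The total time,
including the evaluation of $\phi_0$, is therefore at most $g^{r'}(S)$ for some
$r'=O(\ell^2)$, and we may assume $r'\leq s_0$. Since $m+r'\leq h(2s_0)$,
\[
  g^{r'}(S)\leq F_{h,\lambda}^{m+r'}(h(2s_0))\leq F_{h,\lambda+1}(h(2s_0)).
\]
For elementary algebras, take $h=F_2$, which gives the class
$\bF_{2+\lambda+1}$. Over $\Nat^k$, $\lambda$ is $2k-2$ or $k-1$. Over words it
is $\omega^{p-1}\cdot2k$ or $\omega^{p-1}\cdot k$, and $2+\lambda=\lambda$. For
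the last claim, $F_{h,2k-1}$ is primitive recursive whenever $h$ is.
\qed
\end{proof}

\subsection{One alternation attains the bound}

\begin{theorem}[Lower bound]
\label{th-lower}
For every $k\geq2$ there is an elementary algebra over $\Nat^k$ for which model
checking is $\bF_{2k+1}$-complete. Hardness holds for terms of alternation
depth two.
\end{theorem}
\begin{proof}
The regions are the upward-closed and the downward-closed subsets of $\Nat^k$,
given by their bases. We write points as $(x,t)$ with $x\in\Nat^{k-1}$ and
$t\in\Nat$, and let $\leq_\lex$ be the lexicographic order on $\Nat^{k-1}$.

\smallskip\noindent\emph{Descents.}
For $x\neq0$, let $\pred(x,t)$ be the lexicographically greatest $x'<_\lex x$
with all entries at most $t$. Let $\pred(0,t)=0$. This map is monotonic in $x$,
for $\leq_\lex$, and in $t$. Let $\start(t)=(t+1,0,\ldots,0)$.

For $a\geq2$, the \emph{$F_a$-descent from $t$} starts at $(\start(t),t)$ and
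applies the map $(x,t')\mapsto(\pred(x,t'),F_a(t'))$ until $x=0$. Along a
descent, $\pred(x,t')$ decrements the last nonzero entry of $x$ and sets the
following entries to $t'$. By induction on $e$, taking one unit from an entry
followed by $e$ zeros, and then clearing these $e$ entries again, applies
$F_{a+e}$ to the last coordinate. So the descent ends at $(0,F_{a+k-1}(t))$.
Its points form an antichain of $\Nat^k$, since $x$ decreases lexicographically
while the last coordinate increases.

\smallskip\noindent\emph{The inner loop.}
Define
\begin{gather*}
  R(x,t)=\{(x',t') : x'\geq_\lex x,\ t'\geq t\},\qquad
  T(X)=\min\{t : (0,t)\in X\},\\
  \ostep(X)=\bigcup_{(x,t)\in X}R\bigl(\pred(x,t),F_2(t)\bigr),
\end{gather*}
where $\min\emptyset=\infty$. Each $R(x,t)$ is upward-closed, and its basis is
easily computed. By monotonicity of $\pred$, the union may be restricted to the
minimal points of $X$, so $\ostep$ is computable in elementary time. For the
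same reason, $\ostep(R(x,t))=R(\pred(x,t),F_2(t))$. Hence
\begin{equation}
\label{eq-inner}
  T\bigl(\mu X.\ \ostep(X)\cup R(\start(t),t)\bigr)=F_{k+1}(t).
\end{equation}

\noindent\emph{The outer loop.}
Given $n$ and $d\geq1$, perform $d$ successive $F_{k+1}$-descents. The first is
from $t_0=n$, and each later one is from the value at which the previous one
ended. Place the $e$th descent in the $e$th copy of $\Nat^k$ in
$W_d=\{1,\ldots,d\}\times\Nat^k$. List all their points in order, except the
starting points, as $a_1,\ldots,a_L$, and let $t_l$ be the last coordinate of
$a_l$. The $a_l$ form an antichain of $W_d$, and
\[
  t_{l+1}=F_{k+1}(t_l),\qquad t_L=F_{2k}^d(n).
\]
For $0\leq l<L$ let $D^l=W_d\setminus\up\{a_1,\ldots,a_l\}$. We identify
subsets of $W_d$ with $d$-tuples of subsets of $\Nat^k$, and define two
operators whose names contain $n$ and $d$.
\begin{itemize}
\item If $D^{L-1}\subseteq Y$, then $\ocall(Y)=R(\start(t_l),t_l)$, where $l<L$
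  is the largest index with $\Kd(Y)\subseteq D^l$. Otherwise
  $\ocall(Y)=\emptyset$.
\item If $T(X)<\infty$, then $\oret(X)=D^l$, where $l<L$ is the largest index
  with $t_l\leq T(X)$, or $l=0$ if there is none. Otherwise
  $\oret(X)=\emptyset$.
\end{itemize}
Both are monotonic, because a larger argument gives a smaller or equal $l$.

Both are also computable in elementary time. The points $a_l$ with $t_l\leq s$
can be listed in time elementary in $n+d+s$, by abandoning the computation as
soon as a value exceeds $s$. This settles $\oret$. For $\ocall$, we may assume
that $Y$ is downward-closed and $s$-small. Then $D^{L-1}\subseteq Y$ iff every
point in the basis of $Y$ lies above some $a_l$ with $l<L$, and only those
$a_l$ with $t_l\leq s$ matter. Moreover, if $D^{L-1}\subseteq Y\subseteq D^l$
with $l\geq1$, then $a_l$ is minimal in $\overline Y$, since the $a_j$ form an
antichain. So $t_l\leq s$.

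We include $(X,Y)\mapsto\ostep(X)\cup\ocall(Y)$ and the $d$ components of
$\oret$ among the operators. Consider the guarded system
\begin{equation}
\label{eq-hard}
  X=_\mu\ostep(\Cu(X))\cup\ocall(\Kd(Y)),\qquad Y=_\nu\oret(\Cu(X)),
\end{equation}
where $X$ is innermost and $Y$ is a block of $d$ variables. Consecutive
$\nu$-equations define a simultaneous greatest fixpoint, so we may iterate on
the whole block, starting from $D^0=W_d$. If $Y=D^l$, then by~\eqref{eq-inner}
the inner fixpoint has $T(X)=t_{l+1}$, and the next value of $Y$ is
$D^{\min(l+1,L-1)}$. The solution therefore has $Y=D^{L-1}$ and
$T(X)=F_{2k}^d(n)$.

\smallskip\noindent\emph{The reduction.}
For a Turing machine $\mathcal M$, let $\otest_{\mathcal M}(X)$ be $\Nat^k$ if
$T(X)<\infty$ and $\mathcal M$ runs for more than $T(X)$ steps, and $\emptyset$
otherwise. This operator is monotonic and computable in elementary time.

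Let $n$ be the size of $\mathcal M$ and let $d=n+1$, so that
$F_{2k}^d(n)=F_{2k+1}(n)$. Eliminating the variables of~\eqref{eq-hard} by
substitution gives, in elementary time, a closed guarded term $\phi$ of
alternation depth two for $X$. Then $0\notin\sem{\otest_{\mathcal M}(\phi)}$
iff $\mathcal M$ halts within $F_{2k+1}(n)$ steps. As $\bF_{2k+1}$ is closed
under complement, this proves hardness. Membership is
Theorem~\ref{th-upper}.
\qed
\end{proof}

\begin{remark}
With $d=1$, the system~\eqref{eq-hard} has two equations, and the basis of its
solution contains a point of size $F_{2k}(n)$. Since $F_{F_2,2k-2}=F_{2k}$, the
level $\kappa\oplus\kappa$ in Theorem~\ref{th-main} cannot be lowered for
$\Nat^k$.
\qed
\end{remark}


\section{Verification of lossy channel systems}
\label{sec-lcs}

In the lower bound, $\ocall$ and $\oret$ carry large sizes from downward-closed
sets to upward-closed sets and back. We now show that the operators of channel
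systems cannot do this.

We use the channel systems with regular guards of~\cite{BBS06}. Their
configurations form the set $\Conf=Q\times(\Sigma^*)^k$. A \emph{region} is a
finite union of sets $\{q\}\times R_1\times\cdots\times R_k$, where the $R_j$
are regular languages given by finite automata. Its size is the length of this
description. A rule changes the location, and may append a message to a channel
or remove a given message from the head of a channel. It may also be restricted
to a region.

The operators are the regions (as constants), union, intersection, the four
guards, the predecessor and successor operators $\Pre_\perf[\Delta']$ and
$\Post_\perf[\Delta']$ for loss-free steps by any set $\Delta'$ of rules, and
the duals of these last two. The dual of $o$ is
$V\mapsto\overline{o(\overline V)}$. Lossy steps are expressed by
$\Pre(V)=\Pre_\perf(\Cu(V))$ and $\Post(V)=\Cd(\Post_\perf(V))$. All the
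guarded terms that~\cite{BBS06} uses for temporal properties and for games,
with or without probabilistic losses, are terms over these operators.

Call a set \emph{$s$-simple} if it is a finite union of sets $R\cap D$, where
$R$ is a region of size at most $s$ and $D$ is an \emph{arbitrary}
downward-closed set.

\begin{lemma}[Separation]
\label{lem-sep}
There is an elementary function $E$ with the following property. Let $s$ be at
least the size of the channel system and of the constants used. Then every
operator maps $s$-simple sets to an $E(s)$-simple set. Moreover, if $V$ is
$s$-simple, then $\Cu(V)$ and $\Ku(V)$ are $E(s)$-small.
\end{lemma}
\begin{proof}
The cases of constants, union, intersection, $\Cd$ and $\Kd$ are immediate.

A rule defines a partial injective map on $\Conf$. Let $\pi$ be this map or its
inverse. Then $\pi$ is monotonic on its domain, because adding or removing the
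same letter at the same end of two words preserves the subword relation. So for
downward-closed $D$,
\[
  \pi^{-1}(R\cap D)=\pi^{-1}(R)\cap\Cd(\pi^{-1}(D)).
\]
This handles $\Pre_\perf$ and $\Post_\perf$ for one rule. Their duals map $V$
to $\pi^{-1}(V)\cup\overline{\pi^{-1}(\Conf)}$. A set of rules adds a union or
an intersection of at most $s$ such sets.

Let $V=\bigcup_l R_l\cap D_l$ be $s$-simple. A minimal point of $V$ is a
minimal point of some $R_l$, since $D_l$ is downward-closed. So its size is
elementary in $s$, which proves the claim for $\Cu(V)$.

For $\Ku(V)$ we bound its complement $\Cd(\overline V)$. By distributivity,
$\overline V$ is a finite union of sets $R\cap U$, where $U$ is upward-closed
and $R$ is an intersection of some of the $\overline{R_l}$. There are only
exponentially many regions of size at most $s$, so $R$ has elementary size.

We split $R$ into \emph{directed} regions, in which any two points have a
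common upper bound. Classify the accepting runs of an automaton by their first
state, their last state, and the transitions they take between distinct
strongly connected components. The words of one class form a directed language.
Indeed, two paths with the same ends inside a component can be joined, through
a return path, into one path with those ends. Products of directed sets are
directed. So $R$ is a finite union of directed regions $R'$ of elementary size.

For a directed $R'$, the set $\Cd(R'\cap U)$ is $\Cd(R')$ if $R'$ meets $U$,
and is empty otherwise. Hence $\Cd(\overline V)$ is a union of regions
$\Cd(R')$ of elementary size. The number of distinct such regions is elementary
too. Thus $\Ku(V)$ is a region of elementary size, and its minimal points have
elementary size.

Finally, an $s'$-small upward-closed set is a region of size elementary in
$s+s'$. So $\Cu(V)$ and $\Ku(V)$ are also $E(s)$-simple, for a large enough
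$E$.
\qed
\end{proof}

\begin{theorem}[Guarded terms on lossy channel systems]
\label{th-lcs}
Fix $k\geq1$ and $p\geq2$. The following problem is in
$\bF_{\omega^{p-1}\cdot k+1}$: given a channel system with regular guards,
$k$ channels and $p$ messages, a configuration $\sigma$, and a closed guarded
term $\phi$ over the above operators, decide whether $\sigma\in\sem\phi$. The
region $\sem\phi$ is computable within the same time bound. For $p=1$ the same
holds with $\bF_{k+2}$.
\end{theorem}
\begin{proof}
Let $\phi$ have $\ell$ nodes, apply Lemma~\ref{lem-nf}, and let $J$ be the set
of $\mu$-indices. If the components in $J$ of a valuation are $s$-small, with
$s$ at least the input length, then all its components are $s'$-simple for some
$s'$ elementary in $s$. Each $f_j$ with $j\in J$ is a term of depth $O(\ell^2)$
that starts with $\Cu$ or $\Ku$. By Lemma~\ref{lem-sep}, the system is
$(r,s_0)$-bounded on $J$, for $g(x)=2^x$, some $r=O(\ell^2)$ and any $s_0$
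exceeding the input length.

The family of operators is closed under duals. So the same argument, applied to
complements, shows that the system is bounded on the set of $\nu$-indices.

Apply Theorem~\ref{th-main} to each of these two sets of indices. In both cases
$\lambda=\kappa$, where $\kappa$ is given by Lemma~\ref{lem-rank}. Here
$q=|Q|$, so $m$ is still polynomial in the input length. The time bound then
follows as in the proof of Theorem~\ref{th-upper}.
\qed
\end{proof}

For $p\geq2$, the ordinal $\omega^{p-1}\cdot k$ is the level that Schmitz and
Schnoebelen~\cite{SS11} obtain for reachability in a fixed system. The
additional $1$ accounts for the system and the term being part of the input.
Thus stochastic reachability games, and guarded terms of any alternation depth,
satisfy the bound given there for plain reachability. When $p$ is not fixed,
reachability is already $\bF_{\omega^\omega}$-hard~\cite{CS08}.


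\section{Conclusion}

We have given a quantitative form of the finite convergence theorem
of~\cite{BBS06}. Over a WQO of rank at most $\kappa$, and for operators of
bounded growth, level $\kappa$ bounds one kind of fixpoint and level
$\kappa\oplus\kappa$ bounds any alternation of the two kinds. Over $\Nat^k$
with $k\geq2$, two fixpoints attain the second bound. For lossy channel systems
the first bound covers all guarded terms.

Two questions remain open. We do not know whether the doubling can occur with
natural operators, such as shuffle, residuals and their duals on regular
languages. It would also be useful to determine ranks for other WQOs met in
verification, for instance on trees, since Theorem~\ref{th-main} would then
apply to them unchanged.


\end{document}
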